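# Graphical models from pairs or: How to learn a network two arms at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for learning a Gaussian graphical model usually see every variable in every sample, but in many applications only two variables can be measured together. Existing guarantees for such data deteriorate with the conditioning of the covariance matrix, although conditioning is no obstacle with complete samples. We remove this dependence for all walk-summable models, which include attractive models and Gaussian free fields. Consider $K$ variables, maximum degree $d$, and nonzero partial correlations of magnitude at least $\kappa$. We give a polynomial-time algorithm that recovers the graph from $O((\kappa^{-4}+d^2\kappa^{-2})\log K)$ samples of each pair. For $4\le d\le1/\kappa$, this is optimal up to a constant among nonadaptive strategies, and up to the factor $\log K$ among adaptive ones. When each correlation $\rho$ is known up to an arbitrary error of size $\varepsilon(1-\rho^2)$, we show that the recovery threshold is $\varepsilon\asymp\kappa^2/\sqrt d$. The same threshold governs recovery of a graph from approximate effective resistances. Without walk-summability, no condition-free guarantee is possible, even for four variables.

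## 1 Introduction

The classical problem of Gaussian graphical model selection is to find the conditional independence graph of $K$ jointly Gaussian variables from samples of the whole vector. We consider a setting in which each sample reveals only two coordinates, chosen by the learner. As in the bandit literature, we call the coordinates *arms*. Such restrictions arise when neurons are recorded in pairs, when synchronizing many sensors is expensive, or when a questionnaire is split among respondents. Dasarathy (2019) introduced graph selection from measurements of bounded size, including pairs. Selection from data with missing entries is closely related (Loh and Wainwright, 2012; Kolar and Xing, 2012).

With complete samples, strong correlations do not make the problem harder. Misra et al. (2020) showed that $O(d\kappa^{-2}\log K)$ samples suffice whatever the condition number, where $d$ bounds the degrees and $\kappa$ is the smallest edge strength. Kelner et al. (2020) gave a polynomial-time algorithm for walk-summable models that uses $O(d\kappa^{-4}\log K)$ samples. These results matter because natural models are often ill-conditioned: a random walk of length $K$ has condition number of order $K^2$.

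Both methods regress one variable on several others observed along with it. With pairs, each entry of the covariance matrix carries its own error, and inversion amplifies these errors. To our knowledge, outside special cases such as trees (Chow and Liu, 1968), all guarantees for such data involve eigenvalue, incoherence or norm parameters. The pair-based Gaussian learner of Bhattacharyya et al. (2025) also has sample complexity polynomial in the condition number. This leaves open whether ill-conditioned models can be learned from pairs at a cost independent of their conditioning, and what that cost is.

We start from an idea in the correlated bandit problem of Boda and Prashanth (2019), which builds on Liu and Bubeck (2014). A correlation estimate based on the difference of two normalized arms becomes more accurate as the correlation approaches one. Its error is proportional to

$$r_{ab}\triangleq1-\rho_{ab}^2,\tag{1}$$

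the normalized mean-squared error (MSE) in estimating arm $a$ from arm $b$. Turning this into an algorithm for graph selection raises three difficulties:

(i) The matrix of estimated correlations need not be positive semi-definite, or spectrally close to the truth.

(ii) The conditional variances are unknown and may differ by orders of magnitude.

(iii) When an edge is tested, errors from distant neighbors of one endpoint are magnified by the large precision of the other.

Our contributions are as follows.

First, we give a polynomial-time algorithm that recovers every walk-summable model from correlations known up to errors $\varepsilon r_{ab}$, where $\varepsilon$ is a small multiple of $\kappa^2/\sqrt d$. The errors may be arbitrary. This yields a condition-free guarantee for missing data. It also gives exact recovery of a graph from approximate effective resistances, a problem that Hoskins et al. (2018) approached through optimization heuristics and experiments.

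Second, we analyze uniform sampling. Errors of different pairs are then independent and partly cancel, and $O((\kappa^{-4}+d^2\kappa^{-2})\log K)$ samples per pair suffice.

Third, we prove lower bounds. The threshold $\kappa^2/\sqrt d$ is sharp up to a constant. Every sampling strategy needs $\Omega(K^2\kappa^{-4})$ rounds, and every nonadaptive one needs $\Omega(K^2\kappa^{-4}\log K)$. Without walk-summability, no budget depending only on $K,d,\kappa$ suffices. Our sampling bounds do not match when $d$ is much larger than $1/\kappa$.

The closest work is Kelner et al. (2020). They use electrical arguments to bound the variance of a variable given one neighbor, and deduce an $\ell_1$ bound for the remaining regression. Our Lemma 1 is a variant of their estimates, obtained from the pairwise decomposition of walk-summable models (Malioutov et al., 2006). Their statistical analysis needs complete samples. Our row estimator is modeled on CLIME (Cai et al., 2011), and our test uses the familiar one-step bias correction (Janková and van de Geer, 2015). The new ingredients are constraints matched to the error profile (1), and a localization step that resolves (iii).

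Section 2 describes the model and Section 3 the correlation estimator. Section 4 presents the algorithm, Section 5 treats uniform sampling, and Section 6 gives the lower bounds. Proofs are in Section 7, and Section 8 concludes.

## 2 Model

The arms $X_1,\dots,X_K$ are jointly Gaussian with mean zero and an unknown nonsingular covariance matrix. (Unknown means can be removed by subtracting two samples of the same pair.) Let $\Gamma=(\rho_{ab})$ be the correlation matrix, $\Theta=\Gamma^{-1}$, and $\theta_a=\Theta_{aa}\ge1$. We write $\Theta_a$ for column $a$ of $\Theta$. Distinct arms $a,b$ form an edge when $\Theta_{ab}\neq0$. The *strength* of the edge is its absolute partial correlation, $|\Theta_{ab}|/\sqrt{\theta_a\theta_b}$.

**Definition 1.** The model is *walk-summable* if there are numbers $h_a>0$ such that

$$\sum_{b\ne a}|\Theta_{ab}|\,h_b<\theta_ah_a\quad\text{for all }a.\tag{2}$$

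Equivalently, the matrix of edge strengths has spectral radius below one. The property is invariant under rescaling of the arms. It holds for diagonally dominant precision matrices, and for *attractive* models, in which $\Theta_{ab}\le0$ for all $a\ne b$ (Malioutov et al., 2006; Kelner et al., 2020).

Let $\mathcal W(K,d,\kappa)$ be the class of walk-summable models with degrees at most $d$ and edge strengths at least $\kappa$. The squared strengths at an arm sum to at most one, so we assume throughout that $1\le d\le\kappa^{-2}$. The learner knows $d$ and $\kappa$, and interacts with the arms as follows.

> **Graph selection from pairs**
>
> For $t=1,\dots,n$:
> 1. Choose a pair of arms, possibly using earlier observations.
> 2. Receive an independent sample from the bivariate law of that pair.
>
> Output a graph on $[K]=\{1,\dots,K\}$.

A strategy is *nonadaptive* if it chooses all pairs in advance. We write $x\lesssim y$ when $x$ is at most a universal constant times $y$. The symbols $c,c_0,c_1,\dots$ denote positive universal constants.

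## 3 Correlation Estimation

Let $x,y\in\mathbb R^m$, with $m\ge2$, hold $m$ joint samples of arms $a$ and $b$. We use the estimator of Boda and Prashanth (2019), which is the sample correlation written in difference form:

$$\hat\rho_{ab}=1-\frac12\left\|\frac x{\|x\|}-\frac y{\|y\|}\right\|^2.\tag{3}$$

We need both the size of its error and the symmetry of the leading term. The following is a finite-sample form of Fisher's $z$-transformation.

**Proposition 1 (Correlation concentration).** *We have $\hat\rho_{ab}-\rho_{ab}=r_{ab}(\zeta_{ab}+\chi_{ab})$, where $\zeta_{ab}$ and $\chi_{ab}$ are functions of the $m$ samples and the true parameters, and $\zeta_{ab}$ is symmetric about zero. For $0<s\le1/2$, with probability at least $1-6e^{-cms^2}$,*

$$|\zeta_{ab}|\le s\qquad\text{and}\qquad|\chi_{ab}|\lesssim s^2.$$

*Proof.* See Section 7.1. ∎

**Definition 2.** A symmetric matrix $\hat\Gamma=(\hat\rho_{ab})$ is *$\varepsilon$-accurate* if $|\hat\rho_{ab}-\rho_{ab}|\le\varepsilon r_{ab}$ for all $a,b$.

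Put $\hat r_{ab}=1-\hat\rho_{ab}^2$. If $\varepsilon\le1/4$, accuracy implies

$$r_{ab}/2\le\hat r_{ab}\le2r_{ab}.\tag{4}$$

We also use the fact that $\sqrt{r_{ab}}$ satisfies the triangle inequality. Indeed, represent the arms by unit vectors with Gram matrix $\Gamma$. Then $\sqrt{2r_{ab}}$ is the Frobenius distance between the corresponding rank-one projections.

## 4 Local Edge Tests

The algorithm estimates rows of a precision matrix under constraints that allow large coefficients only on arms with small MSE. These are the arms whose correlations are known most accurately.

For an arm $a$, a scale $\tau\ge1$ and a set $V\ni a$, let $\mathcal U(a,\tau,V)$ consist of the vectors $u\in\mathbb R^K$ supported on $V$ that satisfy

$$
\begin{gathered}
|u_a|\le\tau,\qquad \sum_b|u_b|\le4\tau+\sqrt{d\tau},\qquad\sum_b|u_b|\sqrt{\hat r_{ab}}\le16\sqrt{d\tau},\\
\sum_b|u_b|\,\hat r_{ab}\le102d,\qquad\sum_bu_b^2(1+\tau\hat r_{ab})\le11\tau^2.
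\end{gathered}\tag{5}
$$

This set is convex and symmetric about the origin. Let $\mathrm{Row}(a,\tau,V)$ be a minimizer over this set of the convex function

$$J(u)=\max_{w\in\mathcal U(a,\tau,V)}w^\top(\hat\Gamma u-e_a).$$

> **Local edge test algorithm**
>
> **Input:** $d$, $\kappa$, and two estimates $\hat\Gamma,\hat\Gamma'$, which may be equal. The numbers $\hat r_{ab}$ and all calls to Row use $\hat\Gamma$.
>
> **Phase 1 (scales).** For each arm $a$, compute $u=\mathrm{Row}(a,\tau,[K])$ for $\tau=1,2,4,\dots$, until $J(u)\le\tau/2$. Set $\tau_a=4\tau$.
>
> **Phase 2 (rejection).** Label each pair $\{i,j\}$ so that $\tau_i\le\tau_j$, and put $\lambda=64/(\kappa^2\tau_j)$. Reject the pair unless
> $$\hat r_{ij}\le\min\left\{\frac\lambda2,\ \frac{16}{\kappa\sqrt{\tau_i\tau_j}}\right\}.$$
>
> **Phase 3 (test).** For each surviving pair:
> 1. Set $V=\{b:\hat r_{jb}\le8\lambda\}$ if $\lambda\le1/32$, and $V=[K]$ otherwise.
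> 2. Compute $u=\mathrm{Row}(i,\tau_i,V)$ and $v=\mathrm{Row}(j,\tau_j,V)$.
> 3. Put $T_{ij}=u_j+v_i-u^\top\hat\Gamma'v$. Declare an edge if $|T_{ij}|\ge\kappa\sqrt{\tau_i\tau_j}/16$.

The set $V$ contains all neighbors of $j$, but may omit neighbors of $i$. Marginalizing out the omitted arms leaves $\Theta_{ij}$ unchanged and removes the entries with the largest errors. Row $i$ can become dense as a result, but we show that it still satisfies (5).

Each call to Row is a second-order cone program once the inner maximum is dualized. Lemmas 1 and 4 below give $\tau_a\lesssim1/(\kappa^2\min_{b\ne a}\hat r_{ab})$. Hence the running time is polynomial in $K$ and the bit length of the input. We treat the programs as solved exactly. An additive optimization error equal to a small multiple of $\kappa\tau$ changes only constants in the proofs.

**Theorem 1.** *There is a universal $c_1>0$ such that the following holds for every model in $\mathcal W(K,d,\kappa)$. If $\hat\Gamma=\hat\Gamma'$ is $\varepsilon$-accurate with*

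$$\varepsilon\le c_1\kappa^2/\sqrt d,$$

*then the algorithm returns the true graph.*

*Proof.* See Section 7.4. ∎

The theorem makes no assumption on the dependence between errors, so it applies to incomplete records.

**Corollary 1 (Missing data).** *Consider i.i.d. records from a model in $\mathcal W(K,d,\kappa)$, with entries erased independently of the values. Suppose each pair is jointly observed with probability at least $p$. Then $O(p^{-1}d\kappa^{-4}\log(K/\delta))$ records suffice to recover the graph in polynomial time with probability $1-\delta$.*

For constant $p$, this is the bound that Kelner et al. (2020) obtain from complete records.

For the next consequence, take a connected graph with positive edge weights $\omega_{ab}$, weighted degrees $D_a$ and Laplacian $L$. Its effective resistances are $R_{ab}=(e_a-e_b)^\top L^+(e_a-e_b)$.

**Corollary 2 (Effective resistances).** *Suppose every vertex has at most $d$ neighbors and every edge satisfies $\omega_{ab}\ge\kappa\sqrt{D_aD_b}$. Then the edge set can be recovered in polynomial time from any numbers $\hat R_{ab}\in[(1-\varepsilon)R_{ab},(1+\varepsilon)R_{ab}]$, where $\varepsilon=c_2\kappa^2/\sqrt d$.*

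Both corollaries are proved in Section 7.5.

## 5 Uniform Sampling

Sample every pair $2m$ times, so that $n=mK(K-1)$. Use (3) to form $\hat\Gamma$ from the first $m$ samples of each pair and $\hat\Gamma'$ from the rest. Then run the algorithm of Section 4.

**Theorem 2.** *Let $0<\delta\le1/2$. For every model in $\mathcal W(K,d,\kappa)$, uniform sampling returns the true graph with probability at least $1-\delta$, provided that*

$$m\ge c_3\left(\frac1{\kappa^4}+\frac{d^2}{\kappa^2}\right)\log\frac K\delta.$$

*Proof.* See Section 7.6. ∎

When $d\le1/\kappa$, the budget is $O(K^2\kappa^{-4}\log(K/\delta))$, a factor $d$ less than Theorem 1 would give. The average degree of a walk-summable model is always below $1/\kappa$, by the spectral radius condition. This range therefore includes all regular graphs.

## 6 Lower Bounds

### Problem transformations

We use two constructions. The first attaches leaves to an expander whose vertices are all strongly correlated. Moving a leaf to another parent changes its correlations by order $\kappa^2$, and the change is concentrated on few pairs. The learner must search for the parent of each leaf separately.

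The second swaps two tightly coupled arms, in the spirit of the swaps used by Boda and Prashanth (2019). The swap moves one edge. The weights of about $d$ two-edge paths are chosen to conceal the move.

### Main results

**Theorem 3.** *Let $K\ge48$ and $\kappa\le c_4$. Suppose a strategy with $n$ rounds recovers the graph of every attractive model in $\mathcal W(K,4,\kappa)$ with probability at least $1/2$. Then $n\gtrsim K^2\kappa^{-4}$. If the strategy is nonadaptive, then $n\gtrsim K^2\kappa^{-4}\log K$.*

*Proof.* See Section 7.7. ∎

For comparison, $O(\kappa^{-2}\log K)$ complete samples suffice for this class (Misra et al., 2020). Observing pairs thus costs a further factor $\kappa^{-2}$, beyond the cost of visiting all pairs.

**Theorem 4.** *Let $3\le d\le1/(50\kappa^2)$ and $\varepsilon=25\kappa^2/\sqrt{d-2}$. There are two attractive models in $\mathcal W(d+1,d,\kappa)$ with different graphs, and a matrix that is $\varepsilon$-accurate for both. There are also two weighted graphs satisfying the assumptions of Corollary 2 that have different edge sets and whose effective resistances agree within a factor $1+\varepsilon$.*

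*Proof.* See Section 7.8. ∎

Walk-summability is not needed for condition-free recovery from complete samples. With pairs, it cannot simply be dropped.

**Proposition 2.** *For every $n$, there are two Gaussian models on four arms, with different graphs and edge strengths at least $1/4$, such that every $n$-round strategy errs with probability at least $1/3$ on one of them.*

*Proof.* See Section 7.9. ∎

## 7 Proofs

### 7.1 Proof of Proposition 1

We drop the subscripts. The estimator is invariant under rescaling of either arm, so assume unit variances. Write

$$x=\sqrt{\tfrac{1+\rho}2}\,g+\sqrt{\tfrac{1-\rho}2}\,g',\qquad y=\sqrt{\tfrac{1+\rho}2}\,g-\sqrt{\tfrac{1-\rho}2}\,g',$$

where $g,g'$ are independent standard Gaussian vectors. Let $\zeta=\log(\|g\|/\|g'\|)$, which is symmetric. Let $\gamma$ be the cosine of the angle between $g$ and $g'$.

Put $\rho=\tanh z$ and $\hat\rho=\tanh\hat z$. Then

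$$\sinh\hat z=\frac{\langle x,y\rangle}{\sqrt{\|x\|^2\|y\|^2-\langle x,y\rangle^2}}
=\frac{(1+\rho)\|g\|^2-(1-\rho)\|g'\|^2}{2\sqrt r\,\|g\|\|g'\|\sqrt{1-\gamma^2}}
=\frac{\sinh(z+\zeta)}{\sqrt{1-\gamma^2}}.$$

For fixed $\alpha$, the map $t\mapsto\operatorname{arsinh}(e^t\alpha)$ is 1-Lipschitz. Hence $|\hat z-z-\zeta|\le-\frac12\log(1-\gamma^2)$.

By Bernstein's inequality, with probability at least $1-6e^{-cms^2}$, the three numbers $\|g\|^2/m-1$, $\|g'\|^2/m-1$ and $\langle g,g'\rangle/m$ have magnitude at most $s/2$. On this event $|\zeta|,|\gamma|\le s$ and $|\hat z-z-\zeta|\le s^2$. Therefore

$$\hat\rho-\rho=r\,\frac{\tanh(\hat z-z)}{1+\rho\tanh(\hat z-z)}=r\,(\zeta+O(s^2)).\qquad∎$$

### 7.2 Structure of walk-summable models

For $b\ne a$, put $x_{ab}=|\Theta_{ab}|h_b/h_a$. Then $\sum_{b\ne a}x_{ab}<\theta_a$ and $x_{ab}x_{ba}=\Theta_{ab}^2$.

**Lemma 1 (Row bounds).** *The following hold in a walk-summable model.*

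*(a) For $b\ne a$, we have $x_{ab}r_{ab}\le1$, $\;|\Theta_{ab}|r_{ab}\le1$, and $|\Theta_{ab}|\le x_{ab}+\sqrt{x_{ab}}\le2\theta_a$.*

*(b) We have $\sum_b\Theta_{ab}^2\le9\theta_a^2$ and $\sum_b\Theta_{ab}^2r_{ab}\le\theta_a$.*

*(c) If $a$ has at most $d$ neighbors, then*

$$\sum_b|\Theta_{ab}|\le2\theta_a+\sqrt{d\theta_a},\qquad\sum_b|\Theta_{ab}|\sqrt{r_{ab}}\le\sqrt{d\theta_a},\qquad\sum_b|\Theta_{ab}|r_{ab}\le d.$$

*(d) If $\{a,b\}$ is an edge of strength at least $\kappa$, then $r_{ab}\le1/(\kappa\sqrt{\theta_a\theta_b})\le2/(\kappa^2\theta_a)$.*

*Proof.* Let $f_{ab}=\sqrt{x_{ab}}\,e_a+\operatorname{sgn}(\Theta_{ab})\sqrt{x_{ba}}\,e_b$. By (2), the matrix $\Theta-\sum_{a<b}f_{ab}f_{ab}^\top$ is diagonal with positive entries. Thus $f_{ab}f_{ab}^\top\preceq\Theta$, which means that $f_{ab}^\top\Gamma f_{ab}\le1$. It follows that

$$x_{ab}+x_{ba}-2|\rho_{ab}|\sqrt{x_{ab}x_{ba}}\le1.$$

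The left side equals $r_{ab}x_{ab}+(\sqrt{x_{ba}}-|\rho_{ab}|\sqrt{x_{ab}})^2$. It is also at least $(\sqrt{x_{ab}}-\sqrt{x_{ba}})^2$. Hence $r_{ab}x_{ab}\le1$, symmetrically $r_{ab}x_{ba}\le1$, and $\sqrt{x_{ba}}\le1+\sqrt{x_{ab}}$. These inequalities give (a).

By (a) and the triangle inequality, $\|\Theta_a\|_2\le\theta_a+\theta_a+\sqrt{\theta_a}\le3\theta_a$. Moreover, $\Theta_{ab}^2r_{ab}=x_{ab}(x_{ba}r_{ab})\le x_{ab}$ for $b\ne a$, while $r_{aa}=0$. This gives (b). Part (c) follows from (a), (b) and Cauchy–Schwarz over the neighbors of $a$.

The first inequality in (d) follows from (a). For the second, $\kappa\sqrt{\theta_a\theta_b}\le|\Theta_{ab}|\le2\theta_b$ gives $\sqrt{\theta_b}\ge\kappa\sqrt{\theta_a}/2$. ∎

For a nonempty set $V$ with complement $F$, put

$$B=-\Theta_{FF}^{-1}\Theta_{FV},\qquad\Omega=(\Gamma_{VV})^{-1}=\Theta_{VV}+\Theta_{VF}B.\tag{6}$$

The next lemma is the standard maximum principle for diagonally dominant matrices.

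**Lemma 2.** *For every $f\in F$, we have $\sum_{b\in V}|B_{fb}|h_b\le h_f$. Consequently $\Omega$ satisfies (2), and $|\rho_{ab}|h_a\le h_b$ for all $a,b$.*

*Proof.* Take any vector $y_V$ with $|y_b|\le h_b$, and extend it by $y_F=By_V$. Then $(\Theta y)_F=0$. Suppose $\max_a|y_a|/h_a$ exceeds one. The maximum is then attained at some $f\in F$, and the equation $\theta_fy_f=-\sum_{b\ne f}\Theta_{fb}y_b$ contradicts (2). Choosing $y_b=h_b\operatorname{sgn}(B_{fb})$ proves the first claim.

For $a\in V$, this claim and (6) give

$$\Omega_{aa}h_a-\sum_{b\in V\setminus\{a\}}|\Omega_{ab}|h_b\ \ge\ \theta_ah_a-\sum_{b\in V\setminus\{a\}}|\Theta_{ab}|h_b-\sum_{f\in F}|\Theta_{af}|h_f>0.$$

Finally, $B=\Gamma_{FV}\Gamma_{VV}^{-1}$, so the choice $V=\{a\}$ gives $B_{ba}=\rho_{ab}$. This proves the last claim. ∎

### 7.3 Analysis of the three phases

Throughout this subsection the model lies in $\mathcal W(K,d,\kappa)$, the matrix $\hat\Gamma$ is $\varepsilon$-accurate, and $\varepsilon d$ is below a sufficiently small universal constant. Vectors on $V$ are padded with zeros, and $\|y\|_\Gamma^2=y^\top\Gamma y$.

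**Lemma 3 (Row estimation).** *Let $\mathcal U=\mathcal U(a,\tau,V)$ and $\eta=\max_{y,w\in\mathcal U}|w^\top(\hat\Gamma-\Gamma)y|$. Then $\eta\lesssim\varepsilon d\tau$. If $u^*=(\Gamma_{VV})^{-1}e_a$ belongs to $\mathcal U$, then $u=\mathrm{Row}(a,\tau,V)$ satisfies*

$$J(u)\le\eta,\qquad\|u-u^*\|_\Gamma^2\le4\eta.$$

*Proof.* The triangle inequality and (4) give $r_{bb'}\le4(\hat r_{ab}+\hat r_{ab'})$. Using (5) and $\hat r\le\sqrt{\hat r}$, we obtain

$$\eta\le8\varepsilon\,(4\tau+\sqrt{d\tau})\min\{102d,\ 16\sqrt{d\tau}\}\lesssim\varepsilon d\tau.$$

Every $w\in\mathcal U$ is supported on $V$, so $w^\top(\Gamma u^*-e_a)=0$. Hence $J(u)\le J(u^*)\le\eta$. Taking $w=(u-u^*)/2\in\mathcal U$ gives

$$\tfrac12\|u-u^*\|_\Gamma^2=w^\top(\Gamma u-e_a)\le J(u)+\eta\le2\eta.\qquad∎$$

**Lemma 4 (Scales).** *For every arm $a$, we have $\theta_a\le\tau_a\le8\theta_a$. Phase 2 rejects no edge.*

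*Proof.* Since $\varepsilon d$ is small, $\eta\le\tau/4$ at every scale. If $\tau\ge\theta_a$, Lemma 1 and (4) show that $\Theta_a\in\mathcal U(a,\tau,[K])$. The stopping rule then holds by Lemma 3. So Phase 1 stops with $\tau\le2\theta_a$.

Suppose it stops with $\tau<\theta_a$. Lemma 1 and (4) show that $w=-(\tau/\theta_a)\Theta_a$ satisfies (5). Using $|u_a|\le\tau$, we get

$$\frac\tau2\ge J(u)\ge w^\top(\Gamma u-e_a)-\eta=\tau-\frac\tau{\theta_a}u_a-\eta\ge\frac{3\tau}4-\frac{\tau^2}{\theta_a}.$$

Thus $\theta_a\le4\tau$ in all cases, which proves the first claim.

For any neighbor $b$ of an arm $j$, Lemma 1(d) and (4) now give

$$\hat r_{jb}\le\min\left\{\frac{32}{\kappa^2\tau_j},\ \frac{16}{\kappa\sqrt{\tau_b\tau_j}}\right\}.\tag{7}$$

Hence edges survive Phase 2. ∎

For the next two lemmas, fix a surviving pair $\{i,j\}$ with its $\lambda$ and $V$, and let $\Omega$ be as in (6).

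**Lemma 5 (Localization).** *We have $\Omega_{ij}=\Theta_{ij}$, and $r_{ab}\le64\lambda$ for all $a,b\in V$. Moreover, $\Omega_i\in\mathcal U(i,\tau_i,V)$ and $\Omega_j\in\mathcal U(j,\tau_j,V)$.*

*Proof.* If $\lambda>1/32$, then $\Omega=\Theta$, and the claims follow from Lemmas 1 and 4 and $r\le1$. Assume that $\lambda\le1/32$.

By (7), $V$ contains all neighbors of $j$, so (6) gives $\Omega_j=\Theta_j$. This proves the claims about $\Omega_{ij}$ and $\Omega_j$.

Since the pair survived, $i\in V$ and $r_{ij}\le\lambda$. By (4), $r_{jb}\le16\lambda\le1/2$ for $b\in V$, and $r_{jf}>4\lambda$ for $f\in F$. The triangle inequality yields

$$r_{ab}\le64\lambda,\qquad r_{ib}\le25\lambda,\qquad r_{if}\ge\lambda\qquad(a,b\in V,\ f\in F).$$

Also $|\rho_{jb}|\ge1/\sqrt2$ for $b\in V$. Lemma 2 therefore gives $h_b\ge h_j/\sqrt2\ge h_i/2$ on $V$.

Write $\Omega_{ib}=\Theta_{ib}+\phi_b$ for $b\in V$, where $\phi_b=\sum_{f\in F}\Theta_{if}B_{fb}$. Then

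$$\|\phi\|_1\le\frac2{h_i}\sum_{f\in F}|\Theta_{if}|\sum_{b\in V}|B_{fb}|h_b\le2\sum_{f\in F}x_{if}\le2\min\{\theta_i,\ d/\lambda\}.$$

The last step uses $x_{if}\le1/r_{if}\le1/\lambda$ and the degree bound. In particular, $\|\phi\|_1\le2\sqrt{d\theta_i/\lambda}$. Combining these bounds with Lemma 1(c) and $r_{ib}\le25\lambda$ gives

$$\sum_b|\Omega_{ib}|\le4\theta_i+\sqrt{d\theta_i},\qquad\sum_b|\Omega_{ib}|\sqrt{r_{ib}}\le11\sqrt{d\theta_i},\qquad\sum_b|\Omega_{ib}|r_{ib}\le51d.$$

By (6), $\Omega_{ii}\le\theta_i$. By Lemma 2, the marginal model on $V$ is walk-summable. Lemma 1(b), which needs no degree bound, then gives $\sum_b\Omega_{ib}^2\le9\theta_i^2$ and $\sum_b\Omega_{ib}^2r_{ib}\le\theta_i$. All constraints in (5) follow from (4) and $\theta_i\le\tau_i$. ∎

**Lemma 6 (Error of the test).** *The vectors $u,v$ in Phase 3 satisfy*

$$\left|T_{ij}-\Theta_{ij}+u^\top(\hat\Gamma'-\Gamma)v\right|\lesssim\varepsilon d\sqrt{\tau_i\tau_j},\tag{8}$$

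$$\sum_{a,b}|u_a||v_b|\,r_{ab}\lesssim\frac{\sqrt d}\kappa\sqrt{\tau_i\tau_j},\tag{9}$$

$$\sum_{a,b}u_a^2v_b^2\,r_{ab}^2\lesssim\frac{\tau_i\tau_j}{\kappa^2}.\tag{10}$$

*Proof.* Expanding the product, and using $\Omega_{ij}=\Theta_{ij}$, gives

$$(u-\Omega_i)^\top\Gamma(v-\Omega_j)=u^\top\Gamma v-u_j-v_i+\Theta_{ij}.$$

The absolute value of this quantity is the left side of (8). Cauchy–Schwarz and Lemmas 3 and 5 prove (8).

For (9), use $r_{ab}\le3(r_{ia}+r_{ij}+r_{jb})$ and bound the three contributions separately. On $V$ we have $r_{ia}\le\sqrt{r_{ia}}\min\{1,8\sqrt\lambda\}$. By (4) and (5),

$$\|v\|_1\sum_a|u_a|r_{ia}\lesssim(\tau_j+\sqrt{d\tau_j})\sqrt{d\tau_i}\,\min\{1,\sqrt\lambda\}\le\sqrt{\tau_i\tau_j}\,\big(\sqrt{d\lambda\tau_j}+d\big).$$

In the same way,

$$\|u\|_1\sum_b|v_b|r_{jb}\lesssim\sqrt{\tau_i\tau_j}\,\big(\sqrt{d\lambda\tau_i}+d\big).$$

For the middle contribution, survival in Phase 2 gives $r_{ij}\sqrt{\tau_i\tau_j}\le32/\kappa$. Since $\tau_i,\tau_j,d\ge1$ and $r_{ij}\le1$,

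$$r_{ij}\|u\|_1\|v\|_1\lesssim\sqrt{\tau_i\tau_j}\;r_{ij}\big(\sqrt{d\tau_i\tau_j}+d\big)\lesssim\sqrt{\tau_i\tau_j}\,\big(\sqrt d/\kappa+d\big).$$

Now (9) follows from $\lambda\tau_i\le\lambda\tau_j=64/\kappa^2$ and $d\le\sqrt d/\kappa$.

For (10), Lemma 5 gives $r_{ab}^2\lesssim\lambda r_{ia}+r_{ij}^2+\lambda r_{jb}$ on $V$. By (4) and the last constraint in (5), the sum is at most a constant times

$$\lambda\tau_i\tau_j^2+r_{ij}^2\tau_i^2\tau_j^2+\lambda\tau_i^2\tau_j\lesssim\tau_i\tau_j/\kappa^2.\qquad∎$$

### 7.4 Proof of Theorem 1

We have $\varepsilon d\le c_1\kappa^2\sqrt d\le c_1$, so Section 7.3 applies. By Lemma 4, every edge survives Phase 2 and satisfies $|\Theta_{ij}|\ge\kappa\sqrt{\tau_i\tau_j}/8$. The output is therefore correct whenever all surviving pairs satisfy

$$|T_{ij}-\Theta_{ij}|<\kappa\sqrt{\tau_i\tau_j}/16.\tag{11}$$

By (8), (9) and the accuracy of $\hat\Gamma'$,

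$$\frac{|T_{ij}-\Theta_{ij}|}{\sqrt{\tau_i\tau_j}}\lesssim\varepsilon d+\frac{\varepsilon\sqrt d}\kappa\le2c_1\kappa.$$

This gives (11) for small enough $c_1$. ∎

### 7.5 Proofs of the corollaries

*Proof of Corollary 1.* Let $N$ be the number of records. By a Chernoff bound, with probability at least $1-\delta/2$ every pair is observed at least $Np/2$ times. Condition on the erasures, and apply (3) to the records in which each pair is observed. Proposition 1 and a union bound show that, with probability at least $1-\delta/2$, the resulting matrix is $\varepsilon$-accurate with $\varepsilon\lesssim\sqrt{\log(K/\delta)/(Np)}$. Now apply Theorem 1. ∎

For Corollary 2 we use the standard facts that $R_{ab}\ge1/D_a$ for $a\ne b$, that $R_{ab}\le1/\omega_{ab}$ on edges, and that $\operatorname{tr}L^+=K^{-1}\sum_{a<b}R_{ab}$. Let $R_{\max}=\max_{a,b}R_{ab}$.

**Lemma 7.** *Let $0<s\le1$ and $M\ge R_{\max}/s$. The Gaussian with precision matrix $L+I/(KM)$ has nonnegative correlations, and*

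$$(1+s)^{-3}R_{ab}\le Mr_{ab}\le(1+s)R_{ab}.$$

*Proof.* The correlations are nonnegative because the model is attractive. Its covariance is $M\mathbf1\mathbf1^\top+G$, where $G$ is the inverse of $L+I/(KM)$ on $\mathbf1^\perp$. Since $\|L^+\|\le\operatorname{tr}L^+\le KR_{\max}$, we have $L^+/(1+s)\preceq G\preceq L^+$.

The vector $e_a-\mathbf1/K$ is an average of the vectors $e_a-e_b$. By convexity, $G_{aa}\le L^+_{aa}\le R_{\max}\le sM$. Put $R'=G_{aa}+G_{bb}-2G_{ab}$, which lies in $[R_{ab}/(1+s),R_{ab}]$. Then

$$r_{ab}=\frac{MR'+(G_{aa}G_{bb}-G_{ab}^2)}{(M+G_{aa})(M+G_{bb})}.$$

The bracket in the numerator is nonnegative and equals $G_{aa}R'-(G_{aa}-G_{ab})^2\le sMR'$. The claim follows. ∎

*Proof of Corollary 2.* Set $M=2\max_{a,b}\hat R_{ab}/\varepsilon$ and $\hat\rho_{ab}=\sqrt{1-\hat R_{ab}/M}$. Consider the model of Lemma 7 with $s=\varepsilon$. Since $|\hat\rho-\rho|=|\hat r-r|/(\hat\rho+\rho)$, the matrix $\hat\Gamma$ is $O(\varepsilon)$-accurate for this model. The model has the given edge set. Its edge strengths are at least $\kappa/2$, because $1/(KM)\le1/R_{\max}\le D_a$ for every $a$. Theorem 1 applies when $c_2$ is small. ∎

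### 7.6 Proof of Theorem 2

Let $s$ be a sufficiently large constant multiple of $\sqrt{\log(K/\delta)/m}$. Choosing $c_3$ large makes $s(d+1/\kappa)/\kappa$ smaller than any prescribed constant.

By Proposition 1, with probability at least $1-\delta/2$, the bounds $|\zeta_{ab}|\le s$ and $|\chi_{ab}|\lesssim s^2$ hold for all pairs in both halves of the data. On this event $\hat\Gamma$ is $O(s)$-accurate, so Section 7.3 applies.

Mark quantities from the second half with primes, and put $\bar\zeta_{ab}=\zeta'_{ab}\mathbf1\{|\zeta'_{ab}|\le1/2\}$. These variables are independent across pairs and symmetric. They satisfy $\mathbb P(|\bar\zeta_{ab}|>t)\le6e^{-cmt^2}$ for every $t>0$, and are therefore sub-Gaussian with variance proxy $O(1/m)$. On the event above,

$$u^\top(\hat\Gamma'-\Gamma)v=\sum_{a<b}(u_av_b+u_bv_a)\,r_{ab}\,\bar\zeta_{ab}+\sum_{a\ne b}u_av_b\,r_{ab}\,\chi'_{ab}.\tag{12}$$

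Condition on a first half that satisfies the stated bounds. This fixes the surviving pairs and their vectors $u,v$. By (10), the first sum in (12) is sub-Gaussian with variance proxy $O(\tau_i\tau_j/(\kappa^2m))$. With conditional probability at least $1-\delta/2$, it is $O(s\sqrt{\tau_i\tau_j}/\kappa)$ for all surviving pairs.

The second sum in (12) is bounded using (9). Together with (8), this gives

$$\frac{|T_{ij}-\Theta_{ij}|}{\sqrt{\tau_i\tau_j}}\lesssim sd+\frac s\kappa+\frac{s^2\sqrt d}\kappa\lesssim s\Big(d+\frac1\kappa\Big).$$

So (11) holds for all surviving pairs with probability at least $1-\delta$. ∎

### 7.7 Proof of Theorem 3

**The instances.** Let $q=2\lfloor K/3\rfloor\ge32$. There is a universal $c_0>0$ such that, for every even $q\ge4$, some 3-regular graph on $q$ vertices has second Laplacian eigenvalue at least $c_0$. This follows from Friedman (2008) for large $q$, and any connected 3-regular graph serves for the finitely many remaining sizes. Let $L$ be the Laplacian of such a graph.

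Put $\sigma=1/(3\kappa)$, and take $c_4$ small enough that $\sigma^2\ge\max\{3,6/c_0\}$. Give $q$ *core* arms the precision matrix $L+I/(q\sigma^2)$. Their covariance is $\sigma^2\mathbf1\mathbf1^\top+G$, where $G\mathbf1=0$ and $0\preceq G\preceq I/c_0$. Their average $Z$ has variance $\sigma^2$, and has covariance $\sigma^2$ with each core arm.

Add $q/2$ *leaves*. Given an injection $\pi$ from leaves to core arms, let leaf $a$ equal $X_{\pi(a)}$ plus independent Gaussian noise of variance $\sigma^2-G_{\pi(a)\pi(a)}$. This noise variance lies in $[1,\sigma^2]$, and every leaf has variance $2\sigma^2$. Any remaining arms are independent standard Gaussians.

The model is attractive and has degrees at most four. Before rescaling to unit variances, the diagonal precision entries of the core arms are at most five. So core edges have strength at least $1/5$, and leaf edges have strength at least $1/(\sqrt5\sigma)$. Both exceed $\kappa$. We draw $\pi$ uniformly at random.

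**Change of measure.** Fix a leaf $a$ and the parents of all other leaves. The parent of $a$ is then uniform on a set $A$ with $|A|\ge q/2$. Let $\mathbb P_b$ be the model with parent $b$. Let $\mathbb P_0$ be a reference model in which leaf $a$ equals $Z$ plus independent Gaussian noise of variance $\sigma^2$.

A pair has different laws under $\mathbb P_b$ and $\mathbb P_0$ only if it consists of $a$ and either a core arm $k$ or a leaf with parent $k$. In both cases only the off-diagonal covariance differs, and it differs by $G_{bk}$. Under $\mathbb P_0$, the covariance of the pair dominates

$$\sigma^2\begin{pmatrix}2&1\\1&1\end{pmatrix}\succeq\frac{\sigma^2}3I.$$

After whitening, the perturbation thus has operator norm at most $3|G_{bk}|/\sigma^2\le1/2$. By the formula for the Gaussian Kullback–Leibler (KL) divergence, the divergence in either direction is $O(\kappa^4G_{bk}^2)$. Since $\sum_bG_{bk}^2\le c_0^{-2}$, every fixed pair containing $a$ satisfies

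$$\frac1{|A|}\sum_{b\in A}\mathrm{KL}_b\lesssim\frac{\kappa^4}q,\tag{13}$$

where $\mathrm{KL}_b$ is the divergence, in either direction, between its laws under $\mathbb P_b$ and $\mathbb P_0$.

**Adaptive strategies.** Let $N_a$ count the rounds that involve $a$. For an integer $t$, let $E_b$ be the event that $N_a\le t$ and that $b$ is the only neighbor of $a$ in the output. These events are disjoint. They are determined by the run stopped just before a $(t+1)$th round involving $a$.

Apply the chain rule for KL divergence to this stopped run, with expectations under $\mathbb P_0$. Then (13), Pinsker's inequality and Jensen's inequality give

$$\frac1{|A|}\sum_{b\in A}\mathbb P_b(E_b)\le\frac2q+O\!\left(\sqrt{t\kappa^4/q}\right).$$

The right side is at most $1/4$ when $t=\lfloor cq\kappa^{-4}\rfloor$ with $c$ small. The strategy succeeds with probability at least $1/2$, so $N_a>t$ has probability at least $1/4$ under the random $\pi$. Summing over the leaves,

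$$2n\ge\sum_a\mathbb EN_a\ge\frac q2\cdot\frac{t+1}4\gtrsim K^2\kappa^{-4}.$$

**Nonadaptive strategies.** Fix the internal randomness so that the success probability, averaged over $\pi$, is at least $1/2$. Some leaf $a$ has $N_a\le4n/q$. By (13), given the other parents, the mutual information between $\pi(a)$ and the data is $O(N_a\kappa^4/q)$. Fano's inequality requires it to be at least

$$\tfrac12\log(q/2)-\log2\ge\tfrac14\log(q/2).$$

Hence $n\gtrsim K^2\kappa^{-4}\log K$. ∎

### 7.8 Proof of Theorem 4

Put $k=d-2$, $\omega=25\kappa^2$ and $\gamma=1/(2\sqrt k)$, so that $k\omega\le1/2$. Take vertices $i,j,j'$ and $k$ middle vertices. With $b$ ranging over the middle vertices, the edges are as follows.

| Edge | $\{j,j'\}$ | $\{i,j\}$ | $\{b,i\}$ | $\{b,j\}$ | $\{b,j'\}$ |
|---|---|---|---|---|---|
| Weight | $1$ | $\omega\sqrt k/3$ | $\omega$ | $\omega(1-\gamma)$ | $\omega(1+\gamma)$ |

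Every vertex has at most $d$ neighbors. The weighted degrees satisfy $D_b=3\omega$, $D_i\le4k\omega/3$ and $D_j,D_{j'}\le2$. Hence the ratio $\omega_{aa'}/\sqrt{D_aD_{a'}}$ is at least $1/2$ on $\{j,j'\}$, at least $1/(2\sqrt k)$ on $\{b,i\}$, and at least $\sqrt{\omega/24}$ on all other edges. Each of these exceeds $\kappa$.

Form a second graph by swapping the labels $j$ and $j'$. It contains $\{i,j'\}$ in place of $\{i,j\}$. Its resistances $R'$ agree with $R$, except that $R_{aj}$ and $R_{aj'}$ are interchanged for $a\notin\{j,j'\}$.

The function $a\mapsto R_{aj'}-R_{aj}$ differs from $2L^+(e_j-e_{j'})$ by a constant, so it is harmonic outside $\{j,j'\}$. It therefore equals $R_{jj'}\varphi$, where $\varphi$ is the unique harmonic function with boundary values $\varphi_j=1$ and $\varphi_{j'}=-1$. Substitution into the equations at $b$ and $i$ verifies that

$$\varphi_i=0,\qquad\varphi_b=-\frac1{3\sqrt k}.$$

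Since $R_{jj'}\le1$, the only resistances that change are $R_{bj}$ and $R_{bj'}$, each by at most $1/(3\sqrt k)$. Both are at least $1/D_b=1/(3\omega)$. Thus every pair satisfies

$$|R-R'|\le\frac\omega{\sqrt k}\min\{R,R'\}=\varepsilon\min\{R,R'\}.$$

This proves the claim about resistances.

Apply Lemma 7 to both graphs with the same $M$, and let $M\to\infty$. All correlations tend to one, and for every pair

$$\frac{|\rho-\rho'|}{r'}=\frac{|r-r'|}{(\rho+\rho')\,r'}\longrightarrow\frac{|R-R'|}{2R'}\le\frac\varepsilon2.$$

For large $M$, both models belong to $\mathcal W(d+1,d,\kappa)$, and the correlation matrix of the first is $\varepsilon$-accurate for both. ∎

### 7.9 Proof of Proposition 2

Let $f=(1,-2,1,0)^\top$ and $g=(0,1,-2,1)^\top$. Put $Q=ff^\top+gg^\top$ and $Q'=Q+(f+g)(f+g)^\top$, that is,

$$Q=\begin{pmatrix}1&-2&1&0\\-2&5&-4&1\\1&-4&5&-2\\0&1&-2&1\end{pmatrix},\qquad Q'=\begin{pmatrix}2&-3&0&1\\-3&6&-3&0\\0&-3&6&-3\\1&0&-3&2\end{pmatrix}.$$

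For $0<\mu\le1$, the precision matrices $Q+\mu I$ and $Q'+\mu I$ have different graphs and edge strengths at least $1/\sqrt{12}>1/4$.

Both $Q$ and $Q'$ have kernel spanned by $(1,1,1,1)$ and $(1,2,3,4)$. As $\mu\to0$, both covariance matrices, multiplied by $\mu$, converge to the orthogonal projection onto this kernel. No nonzero vector supported on two coordinates is orthogonal to the kernel. Hence every $2\times2$ principal submatrix of the projection is nonsingular.

KL divergence is invariant under a common rescaling, so the divergence between the two laws of any pair tends to zero. By the chain rule and Pinsker's inequality, for small $\mu$ the transcripts of any $n$-round strategy under the two models are within total variation $1/3$. The two error probabilities then sum to at least $2/3$. ∎

## 8 Conclusions

We showed that pairwise observations suffice to learn every walk-summable Gaussian graphical model in polynomial time, with a sample size independent of the condition number. The reason is that the error of a correlation estimate is proportional to the MSE of the pair, while large precision entries occur only on pairs with small MSE. For arbitrary errors, the required relative accuracy is of order $\kappa^2/\sqrt d$. For $4\le d\le1/\kappa$, the nonadaptive sample complexity is of order $K^2\kappa^{-4}\log K$. Two questions remain: whether the term $d^2\kappa^{-2}$ in Theorem 2 is needed for larger degrees, and whether adaptive sampling can remove the factor $\log K$.
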